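# Auditing Near-Optimal Policies Has a Sharp Computational Threshold: Exponential Hardness and a Matching Auditor via Occupancy Rashomon Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Occupancy Rashomon capacity, the metric entropy of the near-optimal occupancy measures of an MDP, has been proposed as the parameter behind the cost of black-box auditing. We determine when it controls *efficient* auditing. Consider a known MDP with $S$ states and effective horizon $H$, whose optimal occupancies are covered by $2^K$ total-variation balls of radius $r$. The auditor must recover the deployed occupancy to accuracy $\eta<1/2$. For fixed $H$, $r$ and $\eta$, the problem changes character exactly at $\eta=Hr$. Above this value, a polynomial-time auditor succeeds with $O(K+1)$ sampled actions. Below it, under the randomized Exponential Time Hypothesis, every auditor needs $S/\mathrm{polylog}\,S$ exact queries or time $2^{S/\mathrm{polylog}\,S}$, even for constant $K$. The same threshold governs the generation of covers. For $\varepsilon$-optimal policies we locate it within a factor of four. All results concern the full Rashomon set and assume nothing about local signatures. The lower bound uses a chain of decodable PCPs in which each proof certifies the one below it.

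## 1 Introduction

Knowing that a policy earns nearly optimal return may say little about what it does. An auditor who wants to find out can query the policy at states of its choice. A useful audit should inspect far fewer states than the environment has, and should finish in reasonable time. We ask which structural property of the environment makes this possible.

Shihab, Akter and Sharma [19] proposed occupancy Rashomon capacity as that property. For a designated class of $M$ policies with sparse local signatures, they proved that $\Omega(M)$ queries are needed, which is exponential in the capacity $\log_2M$ of the class. They left aside the capacity of the full policy class and the cost of generating a cover. Their instance also has horizon $16M$, so its query cost is linear in the horizon.

Query counting alone cannot give much more. If $2^K$ balls of radius $r$ cover the near-optimal occupancies, the classical minimum-distance estimator [3, 21] reaches accuracy $4r$ from $O((K+1)/r^2)$ rollouts. That estimator needs the cover, however. What remains is whether an efficient auditor can exploit small capacity when it is given only the MDP.

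The answer depends on the resolution at which capacity is small. For optimal policies, fixed $H,r$, and fixed $\eta<1/2$, it is as follows. The hard case holds already for a constant $K$.

| Accuracy | Queries with unlimited computation | Queries in polynomial time |
|---|---|---|
| $\eta>Hr$ | $O(K+1)$ | $O(K+1)$ (Theorem 10) |
| $4r\le\eta<Hr$ | $O(K+1)$ | at least $S/\mathrm{polylog}\,S$ under randomized ETH (Theorem 3) |

Since $S$ exact queries reveal the whole policy, the gap is nearly as large as possible. At the accuracy $1/H$ used in [19], the resolution that guarantees efficient auditing is $1/H^2$ rather than $1/H$.

We make three contributions. First, we prove hardness for every $\eta<Hr$, in MDPs where all policies are optimal and each trajectory contains at most one decision. The main ingredient is an explicit polytope that lies close to a constant-dimensional set which is exponentially hard to find. Second, we give an efficient auditor for every $\eta>Hr$, and for every $\eta>4Hr$ at positive tolerance. It needs neither a cover nor the value of the capacity. Third, we show that cover generation has the same threshold.

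## 2 Related Work

The Rashomon effect is due to Breiman [2], and Rashomon capacity for classifiers to Hsu and Calmon [8]. We take the occupancy version, the auditing task and the two oracles from [19]. Mutti, Del Col and Restelli [12] study the related task of covering the occupancy set with a few representative policies.

Auditing an occupancy is close to imitation learning with known dynamics, where per-step errors can compound over the horizon [16, 18]. Our auditor uses the known-state idea and simulation inequality of Kearns and Singh [10], with a missing-mass argument as in [16]. The new step is a sharp bound on that missing mass in terms of capacity. Rohatgi et al. [17] ask whether compounding is computationally necessary for misspecified autoregressive linear models. They achieve approximation factor $\widetilde O(H)$ and rule out $2^{\log^{1-\Omega(1)}H}$ under a cryptographic assumption. Our problem is different, and our results do not close their gap. Neykov [13] gives a computational gap for Gaussian estimation over a convex body, conditional on a low-degree conjecture.

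Turning a learner that receives few answers into a satisfiability algorithm, by enumerating the answers, follows Blanc, Koch, Strassle and Tan [1]. Their concept class is defined through NP witnesses, whereas our audited set is given by a linear program. We use decodable PCPs [5, 11], specifically those of Gur, Minzer, Weissenberg and Zheng [6], together with Valiant–Vazirani isolation [20] and standard Fourier decoding [7]. Strong PCPs [4, 14] force proofs that are accepted with probability near one to be nearly correct. We need a comparable property at low acceptance probability and quasi-linear size, and obtain it by chaining.

## 3 Problem Formulation

Let $\mathcal M=(\mathcal S,\mathcal A,P,R,\gamma,\mu_0)$ be a finite MDP with rewards $R\in[0,1]$ and discount $\gamma\in(0,1)$. Each state has a nonempty set of admissible actions. The MDP is given by rational tables of total length $|\mathcal M|$. Put $S=|\mathcal S|$ and $H=1/(1-\gamma)$. The occupancy and value of a stationary policy are

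$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits^\pi(s_t=s,a_t=a),\qquad V^\pi=\langle d^\pi,R\rangle .$$

Let $\mathcal D_\varepsilon=\{d^\pi:V^\pi\ge V^\star-\varepsilon\}$, where $\pi$ ranges over all stationary policies. For any two vectors, write $\mathrm{TV}(d,d')=\frac12\|d-d'\|_1$.

**Definition 1 (Capacity at resolution $r$).** $H_{\rm opt}(\varepsilon,r)$ is the base-two logarithm of the least number of closed TV balls of radius $r$ that cover $\mathcal D_\varepsilon$.

**Definition 2 (Auditing at accuracy $\eta$).** An auditor receives $\mathcal M$ and oracle access to an $\varepsilon$-optimal policy $\pi$. An *exact* query at $s$ returns $\pi(\cdot\mid s)$, and a *sample* query returns one draw from it. The auditor is *$\eta$-accurate* if, for every such $\pi$, its output satisfies $\mathrm{TV}(\widehat d,d^\pi)\le\eta$ with probability at least $2/3$.

The setting of [19] is $r=\eta=1/H$. We allow centers and outputs to be arbitrary vectors. Projecting them onto $\mathcal D_\varepsilon$ is a linear program and at most doubles $r$ and $\eta$. This convention therefore affects the constant in the threshold but not its order.

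We use two standard facts [15]. First, the occupancy of any strategy, including one with memory and private randomness, satisfies the flow constraints and is the occupancy of a stationary policy. Second, let $\mathrm{gap}(s,a)\ge0$ be the difference between the unnormalized optimal state value and action value. Then $V^\star-V^\pi=\langle d^\pi,\mathrm{gap}\rangle$. Actions with zero gap are called *optimal*. They can be found in polynomial time, and we fix one, $a^\star(s)$, at each state.

The randomized Exponential Time Hypothesis (rETH), combined with sparsification [9], says that no bounded-error algorithm decides 3SAT with $n$ clauses in time $2^{o(n)}$.

## 4 Computational Lower Bounds

We prove the lower bound for exact queries and the upper bound for sample queries, so both hold for either oracle.

**Theorem 3 (Hardness below the threshold).** Fix rationals $H>1$, $r>0$ and $0<\eta<\min\{Hr,1/2\}$. There are constants $K,A,c$ with the following property. Consider the MDPs with horizon $H$, at most $A$ actions, reward identically one, and $H_{\rm opt}(0,r)\le K$.

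1. Under rETH, no auditor is $\eta$-accurate on all of them using $O(S/\log^cS)$ exact queries and time $2^{O(S/\log^cS)}\mathrm{poly}(|\mathcal M|)$.
2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time auditor is $\eta$-accurate on all of them using $O(\log S)$ exact queries.

If $\eta\le\min\{Hr/2,1/3\}$, one can take $K=O(1+\eta/r)$.

Every policy in these MDPs is optimal, so the theorem holds at every tolerance $\varepsilon$. The hard instances are built from the following object.

**Definition 4 (Choice system).** A choice system has finite sets $X,\Sigma,Y$. For each $x\in X$ and $\sigma\in\Sigma$ it specifies the distribution of an outcome $(\mathbf y,\theta)\in Y\times\{\pm1\}$, such that the law of $\mathbf y$ does not depend on $\sigma$. A *rule* $\alpha$ assigns a distribution $\alpha(\cdot\mid x)$ on $\Sigma$ to each $x$. For uniform $x$ and $\sigma\sim\alpha(\cdot\mid x)$, put

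$$\nu(y)=\Pr(\mathbf y=y),\qquad v^\alpha(y)=\mathbb E\big[\theta\,\mathbf 1\{\mathbf y=y\}\big].$$

**Theorem 5 (Rigid choice systems).** For each integer $L\ge2$ there are constants $A,c_0$ and a randomized polynomial-time algorithm with the following guarantee for large $n$. It maps a 3CNF $\varphi$ with $n$ clauses to a choice system with $|\Sigma|\le A$ and $n\le|X|+|Y|\le n\log^{c_0}n$.

(a) If $\varphi$ is unsatisfiable, then with probability $1-n^{-\omega(1)}$ every rule has $\|v^\alpha\|_1\le1/L$.

(b) If $\varphi$ is satisfiable, then with probability at least $n^{-3L}$ the system is *rigid*. This means that $4^L$ balls of $\ell_1$-radius $6/L$ cover all the vectors $v^\alpha$, and that some deterministic rule $\alpha^\star$ satisfies

$$\|v^{\alpha^\star}\|_1=1,\qquad \|v^\alpha\|_1\ge\mathbb E_x\,\alpha(\alpha^\star(x)\mid x)-5/L\quad\text{for every }\alpha. \tag{1}$$

The covering statement is the essential part: a constant number of vectors approximates the outcome of *every* rule. Section 5 proves this theorem.

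### 4.1 A concrete one-decision MDP

Choose a rational $p\le1$ with $2\eta<p<2Hr$, and put $\xi=1-2\eta/p>0$. Choose $L$ with

$$L>6/\xi,\qquad \frac p{2H}+\frac{3p}L\le r. \tag{2}$$

Given a choice system, take the states to be $X$, $Y\times\{\pm1\}$, and one idle state. The process starts at a uniform $x\in X$ with probability $p$, and at the idle state otherwise. The actions at $x$ are $\Sigma$, and the next state is the outcome $(\mathbf y,\theta)$. All other states are absorbing and have one action. All rewards equal one. Policies are exactly rules, and

$$d^\alpha(x,\sigma)=\frac{p\,\alpha(\sigma\mid x)}{H|X|},\qquad d^\alpha(y,\theta)=p\gamma\,\frac{\nu(y)+\theta v^\alpha(y)}2 .$$

The decisions have total occupancy only $p/H$, so a cover can ignore them. They determine how a further mass $p\gamma$ is placed, so an auditor cannot.

**Lemma 6 (An accurate audit certifies satisfiability).** If the system is rigid, then $H_{\rm opt}(0,r)\le2L$. Moreover, there is a polynomial-time procedure that maps any vector $\widehat d$ to two rules. If the system is rigid and $\mathrm{TV}(\widehat d,d^{\alpha^\star})\le\eta$, one of these rules has $\|v^\alpha\|_1>1/L$.

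*Proof.* For each of the $4^L$ centers $v$, form the vector with entry $1-p$ at the idle state, zero on $X\times\Sigma$, and $p\gamma(\nu(y)+\theta v(y))/2$ at $(y,\theta)$. Every occupancy is within TV distance $\frac12(p/H+6p/L)\le r$ of one of these vectors.

Now suppose $\|\widehat d-d^{\alpha^\star}\|_1\le2\eta=(1-\xi)(p/H+p\gamma)$. At least one of two cases holds.

*The error on $X\times\Sigma$ is at most $(1-\xi)p/H$.* The first rule chooses at each $x$ an action maximizing $\widehat d(x,\cdot)$. If it chooses $\sigma\ne\alpha^\star(x)$, then $\widehat d(x,\sigma)\ge\widehat d(x,\alpha^\star(x))$, so these two coordinates contribute error at least $p/(H|X|)$. The rule therefore agrees with $\alpha^\star$ on at least a $\xi$ fraction of $X$. By (1) and (2), its norm is at least $\xi-5/L>1/L$.

*The error on the outcome states is at most $(1-\xi)p\gamma$.* Since $|v^{\alpha^\star}|\le\nu$ and $\|v^{\alpha^\star}\|_1=1$, we have $v^{\alpha^\star}(y)=\theta^\star(y)\nu(y)$ for some signs $\theta^\star(y)$. Let $f(y)$ be

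$$\frac{\widehat d(y,+1)-\widehat d(y,-1)}{p\gamma\,\nu(y)}$$

clipped to $[-1,1]$, with $f(y)=0$ if $\nu(y)=0$. The error at the two states $(y,\pm1)$ is at least $p\gamma\nu(y)(1-f(y)\theta^\star(y))$. Summing gives $\langle f,v^{\alpha^\star}\rangle\ge\xi$. The second rule maximizes $\langle f,v^\alpha\rangle$, which can be done separately at each $x$. Its norm is at least $\xi>1/L$. ∎

*Proof of Theorem 3.* Take $K=2L$ and $c=c_0+1$. Suppose an auditor uses at most $q$ queries and time $T$. Given $\varphi$, repeat the following trial $n^{4L}$ times.

1. Build a choice system and its MDP, and draw the auditor's random bits.
2. Run the auditor on each of the at most $A^q$ sequences of point-mass answers, stopping any run that exceeds its budgets.
3. Apply Lemma 6 to each output. Accept if a resulting rule has $\|v^\alpha\|_1>1/L$.

If $\varphi$ is unsatisfiable, Theorem 5(a) and a union bound show that we accept with probability $o(1)$.

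If $\varphi$ is satisfiable, a trial produces a rigid system with probability at least $n^{-3L}$. Its MDP then has capacity at most $K$. One of the enumerated sequences consists of the true answers of $\alpha^\star$, and that run is accurate with probability at least $2/3$. By Lemma 6, some trial accepts with probability $1-o(1)$.

The total time is $A^q\,\mathrm{poly}(T,n)$. Since $n\le S=O(n\log^{c_0}n)$, this is $2^{O(n/\log n)}$ in case 1 and polynomial in case 2.

For the last assertion, take $p=3\eta$ and $L=\max\{19,\lceil36\eta/r\rceil\}$. ∎

**Corollary 7 (Two actions, accuracy $1/H$).** For every integer $\kappa\ge1$ and every sufficiently large rational $H$, both conclusions of Theorem 3 hold with $\eta=1/H$, $r=1/(\kappa H)$, $A=2$ and $K=48\kappa$.

*Proof.* Take $L=24\kappa$ and $p=4/H$. Replace each decision state by a binary tree of constant depth $D_0$ whose leaves map onto $\Sigma$, and assume $H\ge4\kappa D_0$. The trees have occupancy at most $pD_0/H$. The cover of Lemma 6, with $\gamma^{D_0}$ in place of $\gamma$, has radius at most $\frac p2(D_0/H+6/L)\le r$.

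The outcome states have mass $p\gamma^{D_0}\ge3/H$, while an accurate output has $\ell_1$ error at most $2/H$. So the second case of Lemma 6 applies with $\xi=1/3$. The reduction is unchanged. ∎

With $\kappa=4$, these MDPs have capacity at most 192 bits. An auditor that is handed the cover succeeds in polynomial time with $O(H^3)$ queries, by minimum-distance estimation. Without the cover, a polynomial-time auditor needs $S/\mathrm{polylog}\,S$ queries under rETH.

In [19], every action is admissible at every state. To match that format, let each missing action copy the transitions of an admissible one and earn reward zero. This leaves $\mathcal D_0$ unchanged and puts $\mathcal D_\varepsilon$ within TV distance $\varepsilon$ of it. In that format, Theorem 3 and Corollary 7 hold at $\varepsilon=0$, and hardness at tolerance $\varepsilon$ holds whenever $\eta<\min\{H(r-\varepsilon),1/2\}$.

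## 5 Rigid Choice Systems

An ordinary PCP would give Theorem 5(a), but it would not give the cover. A satisfiable formula can have exponentially many partly convincing proofs, each producing a different vector. We therefore stack $L$ proofs, each certifying the exact contents of the one below. Only the top proof is uncertified, and it receives weight $1/L$.

### 5.1 Decodable PCPs

For a circuit $C:\Gamma^N\to\{0,1\}$, call a symbol *false at $t$* if it is not the $t$-th symbol of any accepted string. We use the two-query decodable PCP of [6, Theorem 1.6 and Definition 1.3] in the following form.

**Theorem 8 (Gur, Minzer, Weissenberg and Zheng).** Fix $\delta>0$ and an alphabet $\Gamma$. From a circuit $C:\Gamma^N\to\{0,1\}$ of size $m\ge N$, one constructs in polynomial time a set $W$ of $m\,\mathrm{polylog}\,m$ positions, an alphabet $\Omega$ of constant size, and a distribution over tests. A test has a uniformly distributed index $t\in[N]$. It reads two distinct positions of a proof $W\to\Omega$ and either rejects or outputs a symbol of $\Gamma$.

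1. For each accepted $w$, there is a proof on which the test always outputs $w_t$.
2. On every proof, the test outputs a symbol false at $t$ with probability at most $\delta$.

Item 2 is weaker than the list-decoding soundness proved in [6].

We need a regular form of this object. A *decoder* for $C$ has sets $X,W$, a label set $\Sigma$ and integers $\ell,k$. Each pair $(x,i)\in X\times[\ell]$ has an index $t(x,i)\in[N]$, a position $b(x,i)\in W$, and maps

$$\phi_{x,i}:\Sigma\to\{0,1\}^k\cup\{\bot\},\qquad\psi_{x,i}:\Sigma\to\Gamma .$$

A labeling $\sigma:X\to\Sigma$ is *perfect* if two conditions hold. First, $\phi_{x,i}(\sigma(x))$ is never $\bot$ and depends only on $b(x,i)$. Second, for some accepted $w$, we have $\psi_{x,i}(\sigma(x))=w_{t(x,i)}$ for all $(x,i)$. We then say that $\sigma$ decodes $w$.

**Lemma 9 (Regular decoders).** Fix $\delta$ and $\Gamma$. A randomized polynomial-time algorithm turns $C$ into a decoder with $|X|\ge m$, with $|X|,|W|\le m\,\mathrm{polylog}\,m$, and with constant $|\Sigma|,\ell,k$. Every accepted string is decoded by a perfect labeling. With probability $1-m^{-\omega(1)}$, the following hold for uniform $(x,i)$.

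- *Balance:* $0<\Pr[t(x,i)=t]\le2/N$ for every $t$.
- *Soundness:* for all $\sigma:X\to\Sigma$ and $\tau:W\to\{0,1\}^k$,

$$\Pr\big[\phi_{x,i}(\sigma(x))=\tau(b(x,i))\text{ and }\psi_{x,i}(\sigma(x))\text{ is false at }t(x,i)\big]\le\delta .$$

The proof is a sampling argument, given in Appendix A.1.

### 5.2 Proof of Theorem 5

Put $\delta=2^{-L}/L^2$ and $\lambda=2^{-L}/L$. For a suitable constant $D$, one can construct in polynomial time, on any vertex set, a $D$-regular multigraph whose walk matrix has second singular value at most $\lambda$.

We also use isolation [20]. Given a nonempty subset of $\{0,1\}^m$, a pairwise independent hash function with a random output length has exactly one zero in that subset with probability $\Omega(1/m)$. We use affine Toeplitz hash functions, which have circuits of size $m\,\mathrm{polylog}\,m$ by fast polynomial multiplication.

**The levels.** The circuit $C_1$ accepts the satisfying assignments of $\varphi$ that a random hash function maps to zero. Given $C_j$, let $\Psi_j$ be its decoder from Lemma 9, with sets $X_j,W_j,\Sigma_j$ and parameters $\ell_j,k_j$.

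For $j<L$, place an expander with walk matrix $M_j$ on $X_j$. Encode a labeling $\sigma$ as the string $\mathrm{Enc}(\sigma)\in(\Sigma_j^D)^{X_j}$ whose symbol at $x$ lists the labels of the $D$ neighbors of $x$. The circuit $C_{j+1}$ accepts exactly the strings $\mathrm{Enc}(\sigma)$ such that $\sigma$ is perfect for $\Psi_j$ and a fresh random hash function maps $\sigma$ to zero.

This circuit has size $|X_j|\,\mathrm{polylog}\,|X_j|$. It checks that repeated labels agree, that no value of $\phi$ is $\bot$, that the values of $\phi$ agree at each position, and that the values of $\psi$ agree at each index. By balance every index occurs, so the decoded string is determined. The circuit then evaluates $C_j$ and the hash function. If balance fails, we abandon the construction and output a system of the required size whose signs are all fair coins.

We pad all circuits to size at least $n$. Since $L$ is constant, all alphabets are constant and all sizes are $n\,\mathrm{polylog}\,n$. With probability $1-n^{-\omega(1)}$, every decoder is balanced and sound. Assume this from now on.

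**The choice system.** Take $X=X_L$ and $\Sigma=\Sigma_L$. Given $(x_L,\sigma_L)$, perform the following steps for $j=L,\dots,1$.

1. Draw $i_j\in[\ell_j]$ uniformly, and put
$$t_j=t(x_j,i_j),\quad b_j=b(x_j,i_j),\quad u_j=\phi_{x_j,i_j}(\sigma_j),\quad o_j=\psi_{x_j,i_j}(\sigma_j).$$
2. If $j>1$, then $t_j\in X_{j-1}$ and $o_j\in\Sigma_{j-1}^D$. Draw $e\in[D]$ uniformly. Let $x_{j-1}$ be the $e$-th neighbor of $t_j$, and let $\sigma_{j-1}$ be the $e$-th entry of $o_j$.

Finally draw $J\in[L]$ and $z\in\{0,1\}^{k_J}$ uniformly. The outcome is $\mathbf y=(J,b_J,z)$ with sign $\theta=\chi_z(u_J)$, where $\chi_z(u)=(-1)^{z\cdot u}$. If $u_J=\bot$, the sign is a fair coin, and we accordingly write $\chi_z(\bot)=0$ inside expectations.

The variables $x_j,t_j,b_j$ do not depend on any label, so this is a choice system. Its tables can be computed by enumerating constantly many random choices. Balance and induction show that the laws of all $x_j$ and $t_j$ are pointwise at most $2^L$ times uniform.

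Fix a rule $\alpha$. For an event $E$ determined before $J$ and $z$ are drawn, put

$$v_j^E(b,z)=2^{-k_j}\,\mathbb E\big[\mathbf 1_E\,\mathbf 1\{b_j=b\}\,\chi_z(u_j)\big].$$

Then $\|v_j^E\|_1\le\Pr(E)$. Write $v_j$ when $E$ is the sure event, so that $v^\alpha=\frac1L(v_1,\dots,v_L)$. Let $F_j$ be the event that $o_j$ is not false at $t_j$ for $C_j$.

**False decodings nearly cancel.** We claim that

$$\|v_j^{F_j^c}\|_1\le1/L. \tag{3}$$

Take any $f:W_j\times\{0,1\}^{k_j}\to[-1,1]$, and put $\widehat f_b(u)=2^{-k_j}\sum_zf(b,z)\chi_z(u)$. Parseval's identity gives $\sum_u\widehat f_b(u)^2\le1$. We may therefore draw an independent random map $\tau:W_j\to\{0,1\}^{k_j}$ with $\Pr[\tau(b)=u]\ge\widehat f_b(u)^2$. By Cauchy–Schwarz,

$$\langle f,v_j^{F_j^c}\rangle^2=\Big(\mathbb E\big[\mathbf 1_{F_j^c}\widehat f_{b_j}(u_j)\big]\Big)^2\le\Pr\big[F_j^c,\ u_j=\tau(b_j)\big].$$

The index $i_j$ is independent of $(x_j,\sigma_j)$. So the last probability is unchanged if we first draw a whole labeling, with $\sigma(x)$ distributed as $\sigma_j$ given $x_j=x$, and then use $\sigma(x_j)$. Soundness bounds this probability by $2^L\delta=1/L^2$, which proves (3).

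If $\varphi$ is unsatisfiable, then by induction no $C_j$ accepts any string. Every $F_j$ is empty, and (3) proves part (a).

**Correct decodings propagate downward.** Now let $\varphi$ be satisfiable. Given success at the earlier levels, each isolation step succeeds with probability at least $n^{-2}$. So with probability at least $n^{-3L}$, all decoders are balanced and sound and each $C_j$ accepts exactly one string $w^j$.

For $j<L$, define $\sigma_j^\star$ by $w^{j+1}=\mathrm{Enc}(\sigma_j^\star)$. Let $\alpha^\star=\sigma_L^\star$ be any perfect labeling of $\Psi_L$. Each $\sigma_j^\star$ is perfect and decodes $w^j$. With $F_{L+1}=\{\sigma_L=\sigma_L^\star(x_L)\}$, we therefore have

$$F_{j+1}\subseteq\{\sigma_j=\sigma_j^\star(x_j)\}\subseteq F_j\qquad(1\le j\le L). \tag{4}$$

Thus $g_j=\Pr(F_j)$ is nonincreasing in $j$.

Let $v_j^\star$ denote $v_j$ under the rule $\alpha^\star$. Under that rule all the events in (4) hold surely. So $u_j$ is a function of $b_j$ and is never $\bot$, which gives $\|v_j^\star\|_1=1$.

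**Correct decodings spread evenly.** We claim that for $j<L$,

$$\|v_j^{F_{j+1}}-g_{j+1}v_j^\star\|_1\le1/L. \tag{5}$$

Let $\mu$ be the law of $t_{j+1}$, and put $\mu'(t)=\Pr(F_{j+1},\,t_{j+1}=t)$. The vector $\mu'-g_{j+1}\mu$ sums to zero, and its entries have absolute value at most $2^L/|X_j|$. Hence

$$\|(\mu'-g_{j+1}\mu)M_j\|_1\le\sqrt{|X_j|}\,\lambda\,\|\mu'-g_{j+1}\mu\|_2\le2^L\lambda=1/L .$$

Consider the linear map that sends a measure on $X_j$ to the level-$j$ signed vector generated from it with the labels $\sigma_j^\star$. This map does not increase the $\ell_1$ norm. By (4), it sends $\mu'M_j$ to $v_j^{F_{j+1}}$ and $\mu M_j$ to $v_j^\star$. This proves (5).

**The remainder telescopes.** Split $v_j$ over the events $F_{j+1}$, $F_j\setminus F_{j+1}$ and $F_j^c$. For $j<L$, (3) and (5) give

$$\|v_j-g_{j+1}v_j^\star\|_1\le2/L+g_j-g_{j+1}.$$

For $j=L$ the left side is at most $2$. Averaging over the levels,

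$$\Big\|v^\alpha-\frac1L\big(g_2v_1^\star,\dots,g_{L+1}v_L^\star\big)\Big\|_1\le\frac5L .$$

The subtracted vector has norm at least $g_{L+1}=\mathbb E_x\,\alpha(\alpha^\star(x)\mid x)$, which proves (1). Rounding each $g_j$ down to a multiple of $1/L$ adds error at most $1/L$. There are $\binom{2L}L\le4^L$ nonincreasing rounded sequences, which gives the cover. ∎

## 6 A Matching Auditor and Cover Generation

The hard instance hides its decisions in occupancy mass just under $2r$. We now show that a small cover at resolution $r$ cannot hide more than this.

**Theorem 10 (Efficient auditing above the threshold).** There are sample-query auditors that receive only $\mathcal M$ and rationals $r>0$ and $\xi\in(0,1)$, and that achieve the following errors.

1. If $\pi$ is optimal, the first has error at most $Hr+\xi$. Here put $K=H_{\rm opt}(0,r)$.
2. If $\pi$ is $\varepsilon$-optimal, the second has error at most $4Hr+\xi$, and its output is the occupancy of an explicit policy. Here put $K=H_{\rm opt}(\varepsilon,r)$.

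With probability at least $2/3$, the auditor achieves this error after

$$q=O\big((K+1)\,H^5\xi^{-4}\log(2H/\xi)\big)$$

queries, in time polynomial in $q$ and the input length.

We treat the two cases together, using a set $Z$ of monitored state-action pairs and a constant $\beta$.

- In case 1, $\beta=1$, and $Z$ consists of the optimal pairs at states with at least two optimal actions.
- In case 2, $\beta=2$, and $Z$ consists of all pairs $(s,a)$ with $a\ne a^\star(s)$.

A *rollout* follows $\pi$ from $\mu_0$ and stops after each step with probability $1/H$. For a set $U$ of pairs, let $T_U$ be the first time that $(s_t,a_t)\in U$. Then $h(U)=\mathbb E[\gamma^{T_U}]$ is the probability that a rollout meets $U$. The function $h$ is subadditive. Its values on single pairs satisfy $\sum_zh(z)\le H$, since a rollout has expected length $H$. The occupancy accumulated strictly before $T_U$ has mass $1-h(U)$.

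**Lemma 11 (Capacity bounds the chance of a rare decision).** For $\tau>0$, let $U=\{z\in Z:h(z)\le\tau\}$. Then

$$h(U)\le\beta H\big(2r+\sqrt{5\tau K}\big).$$

*Proof.* We partition $U$ into groups, each lying at a single state. Group $i$ receives two continuation strategies from its state, with occupancies $d_i^+$ and $d_i^-$, and a set $I_i$ of coordinates.

In case 1, divide the pairs of $U$ at each state $s$ into groups of two or three, or form a singleton group if there is only one pair. Choose distinct optimal actions $a^+,a^-$ at $s$, both from the group unless it is a singleton. Continuation $\pm$ always plays $a^\pm$ at $s$ and plays $a^\star$ elsewhere. Put $I_i=\{(s,a^+),(s,a^-)\}$.

In case 2, each pair $(s,a)\in U$ is a group, and $I_i=\{(s,a)\}$. Continuation $+$ plays $a$ once and then follows $a^\star$. Continuation $-$ follows $a^\star$ throughout.

In both cases the sets $I_i$ are disjoint. On each coordinate of $I_i$, one continuation has occupancy at least $1/H$ and the other has zero. Thus

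$$\|(d_i^+-d_i^-)|_{I_i}\|_1\ge\frac2{\beta H}. \tag{6}$$

Let $m_i=\mathbb E[\gamma^{T_U}\mathbf 1\{\text{the pair at time }T_U\text{ is in group }i\}]$. Then $m_i\le3\tau$ and $\sum_im_i=h(U)$.

Draw independent uniform signs $\theta_i$ and consider this strategy. Follow $\pi$ until it first proposes a pair of $U$, say in group $i$. Discard that proposal and switch permanently to continuation $\theta_i$. The occupancy is

$$\mathbf d=d_0+\sum_im_id_i^{\theta_i},$$

where $d_0$ is the occupancy before $T_U$. In case 1, the strategy plays only optimal actions. In case 2, $\mathbf d\le d^\pi$ on $Z$, and the gap vanishes outside $Z$. In both cases $\mathbf d$ lies in the set being covered.

Fix a center $c$ of the cover. Conditioning on all signs except $\theta_i$, the triangle inequality and (6) give $\mathbb E\|(\mathbf d-c)|_{I_i}\|_1\ge m_i/(\beta H)$. Summing over the disjoint sets $I_i$,

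$$\mathbb E\|\mathbf d-c\|_1\ge\frac{h(U)}{\beta H}.$$

Changing $\theta_i$ changes $\|\mathbf d-c\|_1$ by at most $2m_i$. By bounded differences, this variable is subgaussian with variance proxy $\sum_im_i^2\le3\tau$. The subgaussian maximal inequality over the $2^K$ centers gives

$$2r\ge\mathbb E\min_c\|\mathbf d-c\|_1\ge\frac{h(U)}{\beta H}-\sqrt{6\tau K\ln2}.$$

Since $6\ln2<5$, the lemma follows. ∎

*Proof of Theorem 10.* Put $\zeta=\xi/6$. The auditor has three stages.

1. *Collect pairs.* Start with $B=\emptyset$. In epoch $j=0,1,\dots$, draw $n_j=2^j\lceil3/\zeta^2\rceil$ fresh rollouts. If the fraction that meet $Z\setminus B$ is at most $2\beta Hr+4\zeta$, go to stage 2. Otherwise add all observed pairs of $Z$ to $B$.
2. *Estimate their probabilities.* Put $n'=\lceil(100H/\zeta)^2\rceil$. At each state with $k_s\ge1$ pairs in $B$, make $k_sn'$ fresh queries. Let $\widehat\rho(a\mid s)$ be the empirical frequency for pairs in $B$, and zero for pairs in $Z\setminus B$.
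3. *Complete and solve.* At each state, give the remaining probability to $a^\star(s)$ if $(s,a^\star(s))\notin Z$. Otherwise let the process terminate with that probability. Output the occupancy $d^{\widehat\rho}$, found by solving a linear system.

In case 2 no probability is lost, so $\widehat\rho$ is a policy.

*Number of queries.* By Hoeffding's inequality, every measured fraction is within $\zeta$ of the current value of $h(Z\setminus B)$, except with probability $\sum_j2e^{-6\cdot2^j}<0.01$.

Take $\tau=\zeta^2/(5H^2(K+1))$. Lemma 11 gives $h(U)\le2\beta Hr+2\zeta$. Let $j^\star$ be the first epoch with $n_{j^\star}\ge\tau^{-1}\ln(100H/\zeta)$. Sum $h(z)$ over the pairs of $Z\setminus U$ that the rollouts of this epoch miss. The sum has expectation at most $He^{-\tau n_{j^\star}}\le\zeta/100$, so it is at most $\zeta$ with probability at least $0.99$.

On these events, if the auditor reaches epoch $j^\star+1$, it has $h(Z\setminus B)\le2\beta Hr+3\zeta$ and leaves stage 1. With probability at least $0.99$, the rollouts up to that epoch have total length $O(H\tau^{-1}\log(H/\zeta))$. This length bounds $|B|$, and stage 2 makes $|B|n'$ queries. The bound on $q$ follows.

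*Accuracy.* On leaving stage 1 we have $h(Z\setminus B)\le2\beta Hr+5\zeta$. Define $\rho$ like $\widehat\rho$, using the true probabilities on $B$. In case 1, $d^\rho$ is the occupancy of $\pi$ before $T_{Z\setminus B}$. In case 2, $d^\rho$ and $d^\pi$ are probability vectors that both dominate that occupancy. Hence

$$\mathrm{TV}(d^\rho,d^\pi)\le\frac\beta2\,h(Z\setminus B)\le\beta^2Hr+5\zeta .$$

Given $B$, Cauchy–Schwarz gives $\mathbb E\|\widehat\rho(\cdot\mid s)-\rho(\cdot\mid s)\|_1\le2/\sqrt{n'}$ at every state. By the simulation inequality of Appendix A.2,

$$\mathbb E\,\mathrm{TV}(d^{\widehat\rho},d^\rho)\le H/\sqrt{n'}\le\zeta/100 .$$

So this distance is at most $\zeta$ with probability at least $0.99$. Altogether, the query bound and the error bound $\beta^2Hr+\xi$ hold with probability at least $0.96$. ∎

The verification theorem of [19] assumes that a cover is supplied. Our two bounds determine when one can be computed.

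**Corollary 12 (Threshold for cover generation).** Fix rationals $H>1$, $r>0$ and $0<\eta<1/2$, and a constant $K$. Consider the task of listing an $\eta$-cover of $\mathcal D_0$, given an MDP with horizon $H$ and $H_{\rm opt}(0,r)\le K$.

1. If $\eta>Hr$, the task can be solved in deterministic polynomial time.
2. If $\eta<Hr$ and $K$ is large enough, then under rETH there is a constant $c$ such that it cannot be solved in randomized time $2^{O(S/\log^cS)}\mathrm{poly}(|\mathcal M|)$.

*Proof.* For item 1, apply Theorem 10 with $\xi=\eta-Hr$, so that $q$ is a constant. The output of a run with at most $q$ queries is determined by at most $q$ pairs and their integer counts, each at most $q$. List the polynomially many possible outputs. For every optimal policy the auditor succeeds with positive probability, so the list is an $\eta$-cover.

For item 2, use the reduction of Theorem 3, applying Lemma 6 to every listed center. ∎

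## 7 Discussion

Small capacity near the auditing scale guarantees that a short audit exists, but not that it can be carried out. In our hard instances, planning and testing membership in the Rashomon set are both easy, and the cover has constant size. The entire difficulty lies in finding the cover. Refining the resolution by more than a factor of $H$ removes it, because a decision reached with probability $p$ leaves a trace of mass $p/H$ in the occupancy.

The results also apply to tabular imitation learning. The TV distance between two occupancies is their largest difference in value over rewards in $[0,1]$. Theorem 3 therefore constrains any learner that must match an expert on all such rewards, even with known dynamics and interactive queries. The second auditor of Theorem 10 is behavior cloning with an optimal fallback action. Measured against capacity, its horizon factor is avoidable statistically but necessary for efficient learners.

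Several questions remain open. At positive tolerance we place the threshold only between $Hr$ and $4Hr$, and we do not treat the boundary $\eta=Hr$. Near the threshold, the number of actions in Theorem 3 is a very large constant depending on $H$, $r$ and $\eta$. With two actions we obtain every fixed ratio $\eta/r$ at large horizons, but not a ratio linear in $H$. We have not optimized the powers of $H$ and $1/\xi$ in Theorem 10.

## 8 Conclusion

For the full set of optimal policies, bounded occupancy Rashomon capacity at a resolution finer than $\eta/H$ yields a polynomial-time audit whose query count does not depend on the number of states. Under rETH, bounded capacity at any coarser resolution is compatible with needing $S/\mathrm{polylog}\,S$ queries or time $2^{S/\mathrm{polylog}\,S}$. At auditing accuracy $1/H$, the critical resolution is $1/H^2$.

## Appendix A: Additional Proof Details

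### A.1 Proof of Lemma 9

Apply Theorem 8 with error $\delta/12$, and identify $\Omega$ with a subset of $\{0,1\}^k$. Put $m'=m+|W|$ and $|X|=\lceil m'\log^2m'\rceil$. Choose $\ell$ with $\sqrt{\ln|\Omega|/(2\ell)}\le\delta/3$.

Independently for each $x$, draw a position from the law of a test's first position. Then draw $\ell$ independent tests conditioned on having that first position. Let $t(x,i)$ and $b(x,i)$ be the index and second position of the $i$-th test.

A label is a tuple $(a_0,\dots,a_\ell)\in\Sigma=\Omega^{\ell+1}$. If test $i$ does not reject $(a_0,a_i)$, let $\phi_{x,i}$ return $a_i$ and let $\psi_{x,i}$ return the test's output. Otherwise $\phi_{x,i}$ returns $\bot$ and $\psi_{x,i}$ returns a fixed symbol. Reading the labels from a correct proof for $w$ gives a perfect labeling that decodes $w$.

*Balance.* Fix $t$, and sum over $x$ the fraction of its tests with index $t$. This is a sum of independent $[0,1]$ variables with total mean $|X|/N\ge\log^2m'$. By Chernoff's bound and a union bound over $t$, all these sums are within a factor two of their mean, except with probability $m^{-\omega(1)}$.

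*Soundness.* Suppose a test reads its first position from a proof $\tau'$ and its second from a proof $\tau$. Form a single proof by choosing between $\tau'$ and $\tau$ with a fair coin at each position. Each test sees the intended combination with probability at least $1/4$. So the pair of proofs yields a false symbol with probability at most $\delta/3$.

Fix $\tau:W\to\Omega$. Let $e_\tau(b,a)$ be the probability of a false output, given first position $b$, when the first symbol is $a$ and the second is read from $\tau$. Optimizing $\tau'$ shows that $\mathbb E_b\max_ae_\tau(b,a)\le\delta/3$.

Let $Q_x(\tau)$ be the maximum over $a\in\Omega$ of the fraction of the tests of $x$ that give a false output on $(a,\tau(b(x,i)))$. The maximal inequality for averages of bounded variables gives

$$\mathbb E\,Q_x(\tau)\le\frac\delta3+\sqrt{\frac{\ln|\Omega|}{2\ell}}\le\frac{2\delta}3 .$$

These variables are independent over $x$. By Hoeffding's inequality, their average is at most $\delta$ for all $\tau$ simultaneously, except with probability

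$$|\Omega|^{|W|}e^{-2\delta^2|X|/9}=m^{-\omega(1)}.$$

For every labeling, this average bounds the probability in the soundness condition. Values of $\tau$ outside $\Omega$ never match a value of $\phi$, so they cannot increase it. ∎

### A.2 The simulation inequality

Let $\rho,\rho'$ be policies whose action probabilities may sum to less than one. Write $d^\rho(s,a)=w^\rho(s)\rho(a\mid s)$, where

$$w^\rho(s)=(1-\gamma)\mu_0(s)+\gamma\sum_{s',a'}P(s\mid s',a')\,d^\rho(s',a').$$

Then $\|w^\rho\|_1\le1$ and $\|w^\rho-w^{\rho'}\|_1\le\gamma\|d^\rho-d^{\rho'}\|_1$. The triangle inequality gives

$$\|d^\rho-d^{\rho'}\|_1\le\sum_sw^\rho(s)\,\|\rho(\cdot\mid s)-\rho'(\cdot\mid s)\|_1+\gamma\|d^\rho-d^{\rho'}\|_1 .$$

Rearranging,

$$\mathrm{TV}(d^\rho,d^{\rho'})\le\frac H2\sum_sw^\rho(s)\,\|\rho(\cdot\mid s)-\rho'(\cdot\mid s)\|_1 .$$
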